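# A Little Ambiguity Is Enough: Classifying Randomization-Proof Monetary Risk Measures on Non-Atomic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delage, Kuhn and Wiesemann showed that a random decision can reduce an ambiguity averse monetary risk measure on a non-atomic space, provided that the risk measure is weakly continuous and some random variable can have every bounded distribution. We remove both provisos and give a necessary and sufficient condition. On a non-atomic space whose ambiguity set has at least two elements, a fair coin helps in some decision problem unless the risk measure depends only on the smallest and the largest possible loss. These exceptional risk measures form four classes, and for each class we identify exactly the ambiguity sets that make randomization useless. The underlying construction is quantitative, with an optimal constant. For lotteries over finitely many decisions, the classification holds whenever the ambiguity set contains two atomless measures. If such an ambiguity set is also an analytic set of measures on a Polish space, we obtain a classification for arbitrary lotteries as well.

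**Keywords:** distributionally robust optimization; randomized decisions; monetary risk measures; ambiguity aversion; Lyapunov's convexity theorem

## 1 Introduction

How ignorant must you be before it pays to let a coin decide? Would a one percent doubt about the contents of an urn be enough? Raiffa (1961) observed that a coin toss removes the ambiguity from a bet on Ellsberg's urn. Delage, Kuhn and Wiesemann (2019), henceforth DKW, turned this observation into a general result. Their Theorem 13 states that, on a non-atomic ambiguous probability space, an ambiguity averse monetary risk measure is *randomization-receptive*: some lottery over two positions is strictly less risky than either position.[^1]

The theorem has two further hypotheses. The risk measure must have the *Lebesgue property*, that is, it must be continuous under weak convergence of distributions. The space must also carry a *maximally ambiguous* random variable, whose possible laws include all bounded distributions. The second hypothesis describes total ignorance about some quantity. It excludes every finite ambiguity set and every Kullback–Leibler ball. Yet much less ambiguity can suffice.

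**Example 1 (A Nearly Known Urn).** *Between 49% and 51% of the balls in an urn are red, and the others are blue. A player names a color. She loses one dollar if a ball of that color is drawn and an independent event of probability 8% occurs. Either choice has a worst-case loss probability of 4.08%, and hence a conditional value-at-risk of 0.816 at tail probability 5%. If a fair coin names the color, the loss probability is exactly 4%, and the risk falls to 0.8.*

Without continuity, the answer can depend on the null sets of the ambiguity set.

**Example 2 (A Hurwicz Player).** *Suppose that the player scores a distribution by the midpoint of its smallest and largest loss. We will see that no lottery helps her with the urn of Example 1. Now suppose that the urn may also be entirely blue. One bet has losses 1 on red and −1 on blue, and another has losses −2 on red and 0 on blue. Each bet has a worst-case score of 0. A coin toss between them scores −1/2 for every admissible urn.*

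This paper explains both examples by a complete classification. Our contributions are the following.

1. We show that on a non-atomic space, any two measures in the ambiguity set at total variation distance $d>0$ allow a coin to alter likelihoods by factors between $1-\kappa$ and $1+\kappa$, where $\kappa=d/(2-d)$. This constant is optimal. It follows that DKW's conclusion holds for every nonconstant functional with the Lebesgue property, monetary or not, as soon as there are two measures (Theorem 1, Corollary 1 and Proposition 1).

2. We determine all pairs of a monetary risk measure and a non-atomic ambiguous probability space for which no lottery over two positions helps. No continuity is assumed. For finite lotteries, non-atomicity can be replaced with the presence of two atomless measures (Theorem 2, our main result).

3. We solve the same problem for arbitrary lotteries when, in addition, the ambiguity set is an analytic set of measures on a Polish space (Theorem 3).

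Section 2 discusses related work, and Section 3 sets up the model. Sections 4 and 5 treat the receptive and the proof risk measures, respectively. Section 6 admits infinitely many strategies, Section 7 asks how many faces a die must have, and Section 8 concludes. Longer proofs appear in the appendices.

[^1]: Numbered statements of DKW refer to their manuscript of May 4, 2018.

## 2 A Survey of Related Work

The closest result is Theorem 13 of DKW, who also prove that mixture-quasiconcavity characterizes randomization-proofness in the absence of ambiguity. Subsequent work has concentrated on structured problems. Delage and Saif (2022) bound the value of randomization in mixed-integer distributionally robust problems through a convex relaxation. Sadana and Delage (2023) study network interdiction, while Wang et al. (2024) and Guan and Mišić (2023) give conditions under which robust assortment and pricing problems benefit from randomization. Fadina et al. (2024) extend the axiomatic treatment of worst-case risk measures to variable ambiguity sets. We know of no earlier classification that covers all monetary risk measures, or all non-atomic ambiguity sets.

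Our argument draws on two ideas from decision theory. One is Raiffa's complementary bets. The other is the use of Lyapunov's convexity theorem to compare priors. Marinacci (2002) uses it to show that probabilistic sophistication and a nontrivial unambiguous event reduce multiple priors to a single prior. Liebrich (2024) uses it to show that a monetary risk measure that is law invariant under two different atomless measures depends only on the essential infimum and supremum. Our reduction to such functionals, which go back to Arrow and Hurwicz (1972), follows the same line of thought. Our hypothesis, however, is an inequality for lotteries under an entire ambiguity set, and the reduction alone does not decide when it holds.

Section 6 also uses a perfect set argument of a known kind; see Burgess and Mauldin (1981) for orthogonal measures and Feng (1993) for open graphs. We prove the version that we need.

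## 3 Randomization under Arbitrary Ambiguity

Let $(\Omega,\mathcal F)$ be a measurable space with a nonempty set $\mathcal P$ of probability measures. We work with losses, which are the negatives of DKW's positions. A *pure strategy* is a measurable function $L:\Omega\to\mathbb R$ that is essentially bounded under every $P\in\mathcal P$. Its law under $P$ is denoted by $P^L$.

Let $\lambda$ be the uniform distribution on $[0,1]$. A *randomized strategy* is a measurable function $L$ on $\Omega\times[0,1]$ that is essentially bounded under every $P\otimes\lambda$ and whose *components* $L_u=L(\cdot,u)$ are pure strategies. Its law is $P^L=\int_0^1P^{L_u}\,\mathrm du$. A *finite lottery* selects $L_1,\dots,L_n$ with positive probabilities, and $L\oplus L'$ denotes a fair coin toss between $L$ and $L'$.

Let $\mathcal D$ be the set of compactly supported probability measures on $\mathbb R$. Given $\varrho:\mathcal D\to\mathbb R$, the risk of a pure or randomized strategy is

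$$\rho(L)=\sup_{P\in\mathcal P}\varrho(P^L)\in(-\infty,\infty].\tag{1}$$

**Definition 1 (Monetary Functional).** *The functional $\varrho$ is monetary if it is nondecreasing under first-order stochastic dominance and shifting a distribution by $t$ adds $t$ to its value. We then normalize $\varrho(\delta_0)=0$.*

**Definition 2 (Non-Atomicity and Richness).** *The space is non-atomic if some random variable $U_0$ has law $\lambda$ under every $P\in\mathcal P$. The set $\mathcal P$ is rich if it consists of one atomless measure or contains two distinct atomless measures.*

On a non-atomic space, every ambiguity averse monetary risk measure and its extension to randomized strategies have the form (1) with a monetary $\varrho$ (DKW, Theorem 12 and Proposition 4). Non-atomicity makes every $P\in\mathcal P$ atomless, and so it implies richness. Richness also covers Wasserstein balls of positive radius on $\mathbb R^k$, without any auxiliary random variable.

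**Definition 3 (Proofness).** *A randomized strategy $L$ helps if $\rho(L)<\inf_u\rho(L_u)$. The risk measure $\rho$ is randomization-proof if no lottery over two pure strategies helps, die-proof if no finite lottery helps, and wheel-proof if no randomized strategy helps.*

The first notion is Definition 8 of DKW, and its negation is randomization-receptiveness. Die-proofness means that randomization cannot improve the optimal value over any finite feasible set. Wheel-proofness means the same for every feasible set.

Finally, $\varrho$ is *mixture-quasiconcave* if it is quasiconcave on the convex set $\mathcal D$. Our running example is the conditional value-at-risk with tail probability $\alpha\in(0,1]$,

$$\mathrm{CVaR}_\alpha(\mu)=c+\frac1\alpha\int_c^\infty\min\{\mu((x,\infty)),\alpha\}\,\mathrm dx,\qquad c\le\min\operatorname{supp}\mu,$$

which is monetary and concave in $\mu$.

## 4 Randomization-Receptive Risk Measures

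Throughout this section, $P,Q\in\mathcal P$ are distinct atomless measures, and

$$d=\sup_{A\in\mathcal F}|P(A)-Q(A)|,\qquad \kappa=\frac d{2-d}\in(0,1].$$

Any such pair conceals a symmetric Ellsberg urn.

**Lemma 1 (Hidden Urn).** *There are an event $C$ and a random variable $U:\Omega\to[0,1)$ such that $P(C)=Q(C^c)=(1+\kappa)/2$, and $U$ is uniform and independent of $C$ under both $P$ and $Q$. If the space is non-atomic, then $U$ can be chosen uniform under every $R\in\mathcal P$.*

The proof is in Appendix A. We use this urn to exchange a distribution $\nu$ for any sufficiently close distribution $\mu$.

**Theorem 1 (Hedging).** *Let $\mu,\nu\in\mathcal D$ satisfy the setwise inequalities*

$$(1-\kappa)\mu\le\nu\le(1+\kappa)\mu,\tag{2}$$

*and put $\mu_\pm=\mu\pm(\nu-\mu)/\kappa$.*

*(i) If the space is non-atomic, then there are pure strategies $L,L'$ with values in $\operatorname{supp}\mu$ such that $P^L=Q^{L'}=\nu$ and $R^{L\oplus L'}=\mu$ for all $R\in\mathcal P$.*

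*(ii) On any space, suppose that each of $\mu_\pm$ is an average of $n$ Dirac masses. Then there are $2n$ bounded pure strategies, each with law $\nu$ under $P$ or under $Q$, whose equally weighted lottery has law $\mu$ under every $R\in\mathcal P$.*

*In both cases, for every functional $\varrho$, the components have risk at least $\varrho(\nu)$ and the lottery has risk $\varrho(\mu)$.*

*Proof.* By (2), $\mu_\pm$ are probability measures on $\operatorname{supp}\mu$, and

$$\mu=\tfrac12\mu_++\tfrac12\mu_-,\qquad \nu=\tfrac{1+\kappa}2\mu_++\tfrac{1-\kappa}2\mu_-.$$

Let $q_\pm:[0,1)\to\mathbb R$ be their right-continuous quantile functions. Take $C$ and $U$ from Lemma 1. For $s\in[0,1)$, put $U^s=(U+s)\bmod1$ and

$$L_s=q_+(U^s)\mathbf 1_C+q_-(U^s)\mathbf 1_{C^c},\qquad L_s'=q_-(U^s)\mathbf 1_C+q_+(U^s)\mathbf 1_{C^c}.$$

Lemma 1 gives $P^{L_s}=Q^{L'_s}=\nu$. In every state $\omega$, the lottery $L_s\oplus L_s'$ selects $q_+(U^s(\omega))$ and $q_-(U^s(\omega))$ with equal probabilities.

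For (i), take $s=0$ and use that $U$ is uniform under every $R\in\mathcal P$. For (ii), note that $q_\pm$ are constant on the intervals $[j/n,(j+1)/n)$. As $s$ ranges over $0,1/n,\dots,(n-1)/n$, the point $U^s(\omega)$ visits each interval once. The lottery over the corresponding $2n$ strategies therefore has law $\mu$ in every state. ∎

**Corollary 1.** *Let the space be non-atomic with $|\mathcal P|\ge2$, and let $\varrho:\mathcal D\to\mathbb R$ be any functional. If no fair coin toss helps, then $\varrho$ is constant on every open line segment in $\mathcal D$. In particular, $\rho$ is randomization-receptive whenever $\varrho$ is nonconstant and has the Lebesgue property.*

*Proof.* Put $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$. Theorem 1 gives $\varrho(\mu_{\theta'})\le\varrho(\mu_\theta)$ whenever $|\theta'-\theta|\le\kappa\min\{\theta,1-\theta\}$. For nearby points of $(0,1)$, this applies in both directions. Thus $\theta\mapsto\varrho(\mu_\theta)$ is locally constant, and hence constant, on $(0,1)$. Under the Lebesgue property it follows that $\varrho(\mu_0)=\varrho(\mu_1)$ for all $\mu_0,\mu_1\in\mathcal D$. ∎

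Corollary 1 contains DKW's Theorem 13. It also applies to non-monotone criteria such as the mean variance. We next show that the constant $\kappa$ cannot be increased. Define the *gain* of a coin toss as $\min\{\rho(L),\rho(L')\}-\rho(L\oplus L')$.

**Proposition 1 (Sharpness).** *Let $d\in(0,1]$, $\varrho=\mathrm{CVaR}_\alpha$ and $g^\star=\kappa/\max\{1+\kappa,2\alpha\}$.*

*(i) On every non-atomic space with two measures in $\mathcal P$ at distance $d$, some pair of $[0,1]$-valued strategies has gain at least $g^\star$.*

*(ii) There is a non-atomic space with $\mathcal P=\{P,Q\}$ at distance $d$ on which no such pair has a larger gain. On this space, the conclusion of Theorem 1(i) implies (2).*

The proof is in Appendix A. For $\alpha\le1/2$, the guaranteed gain is exactly $d/2$.

## 5 Randomization-Proof Risk Measures

### 5.1 Endpoint Risk Measures

Theorem 1 leaves few candidates for proofness under ambiguity.

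**Definition 4 (Endpoint Functional).** *A monetary $\varrho$ is an endpoint functional if $\varrho(\mu)=\varphi(\min\operatorname{supp}\mu,\max\operatorname{supp}\mu)$ for some function $\varphi$. It is the essential supremum if $\varphi(a,b)=b$. It is clipped if, for some $r\in[0,\infty)$ and $m\in(0,\infty]$,*

$$\varphi(a,b)=\max\{b-m,\ \min\{a+r,b\}\}.\tag{3}$$

Since $\varphi(a,b)=\varrho(\frac12\delta_a+\frac12\delta_b)$, the function $\varphi$ is nondecreasing on $\{a\le b\}$ and satisfies $\varphi(a+t,b+t)=\varphi(a,b)+t$. It is therefore continuous, and $a\le\varphi(a,b)\le b$. A clipped functional satisfies

$$\varphi(-s,0)=-\min\{m,[s-r]_+\}\qquad\forall s\ge0,\tag{4}$$

so its parameters are unique and it differs from the essential supremum. The choice $r=0$, $m=\infty$ gives the essential infimum.

**Lemma 2 (Two-Point Test).** *Let $\varrho$ be monetary. If $p\mapsto\varrho((1-p)\delta_a+p\delta_b)$ is constant on $(0,1)$ for all $a<b$, then $\varrho$ is an endpoint functional.*

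*Proof.* Put $\varphi(a,b)=\varrho(\frac12\delta_a+\frac12\delta_b)$. Dirac masses need no argument, so let the support of $\mu$ have endpoints $a<b$. For $0<\epsilon<b-a$, we have $p=\mu((b-\epsilon,b])\in(0,1)$, and $\mu$ stochastically dominates $(1-p)\delta_{a-\epsilon}+p\delta_{b-\epsilon}$. Hence $\varrho(\mu)\ge\varphi(a,b)-\epsilon$. Symmetrically, $\varrho(\mu)\le\varphi(a,b)+\epsilon$. Let $\epsilon\downarrow0$. ∎

The next lemma shows why the family (3) arises.

**Lemma 3 (Trichotomy).** *If an endpoint functional is neither the essential supremum nor clipped, then there are $a'<a<0<b$ with*

$$\varphi(a,b)\ge0,\qquad\varphi(a,0)<0,\qquad\varphi(a',b)<0.\tag{5}$$

*Proof.* For $a\le0$, put $\psi(a)=\min\{b\ge0:\varphi(a,b)\ge0\}$, where $\min\emptyset=\infty$. The function $\psi$ is nonincreasing, and $\psi(0)=0$. If it takes at least three values, choose $a'<a<0$ with $0<\psi(a)<\psi(a')$. Then (5) holds for $b=\psi(a)$.

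If $\psi\equiv0$, then $\varphi(a,0)=0$ for all $a\le0$, and translation gives $\varphi(a,b)=b$.

Otherwise, $\psi$ takes exactly two values, $0$ and some $m\in(0,\infty]$. By continuity of $\varphi$, its zero set is an interval $[-r,0]$ with $r<\infty$. For all $a\le b$ we then have

$$\varphi(a,b)\ge0\iff b\ge m\ \text{ or }\ (a\ge-r\text{ and }b\ge0).$$

The right side of (3) is nonnegative on the same set. Both functions commute with translations, so they coincide. ∎

### 5.2 The Classification

Let $\mathcal S=\{A\in\mathcal F:P(A)=1\text{ for some }P\in\mathcal P\}$ collect the events that are certain under at least one measure. We write $P\ll Q$ for absolute continuity.

**Theorem 2 (Classification).** *Let $\varrho$ be monetary and $\mathcal P$ rich. Exactly one of the following cases applies, and $\rho$ is die-proof if and only if the corresponding condition holds.*

| Case | Functional $\varrho$ | Condition |
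|---|---|---|
| (i) | essential supremum | none |
| (ii) | clipped, $r=0$ | $\mathcal S$ is closed under finite intersections |
| (iii) | clipped, $r>0$ | any $P,Q\in\mathcal P$ satisfy $P\ll Q$ or $Q\ll P$ |
| (iv) | any other endpoint functional | all measures in $\mathcal P$ are equivalent |
| (v) | not an endpoint functional | $\mathcal P$ is a singleton and $\varrho$ is mixture-quasiconcave |

*If the space is non-atomic, then the same conditions characterize randomization-proofness. If, moreover, $|\mathcal P|\ge2$ and the condition fails, then a fair coin toss between two bounded strategies helps.*

We prove Theorem 2 in Appendix B. Each condition implies the one above it. Example 1 belongs to case (v), as does the value-at-risk at every level in $(0,1)$. Example 2 belongs to case (iv).

**Corollary 2.** *Let the space be non-atomic and $\varrho$ monetary. Suppose that $\mathcal P$ contains two mutually singular measures, or that $|\mathcal P|\ge2$ and $L\mapsto\varrho(P^L)$ is convex for some $P\in\mathcal P$. Then $\rho$ is randomization-proof if and only if $\varrho$ is the essential supremum.*

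*Proof.* In the first situation, $\mathcal S$ contains an event and its complement, so conditions (ii)–(v) fail. In the second, condition (v) fails, and it suffices to show that a convex endpoint functional is the essential supremum. Partition $\Omega$ into $n\ge2$ cells of equal $P$-probability. The $n$ losses that equal $a$ on one cell and $b>a$ elsewhere average to the constant $b-(b-a)/n$. Convexity gives $\varphi(a,b)\ge b-(b-a)/n$, and we let $n\to\infty$. ∎

**Remark 1.** *Richness cannot be dropped. Let $\Omega$ have two states with probabilities in $[0.4,0.6]$, and let $\varrho=\mathrm{CVaR}_{0.05}$. Every pure strategy has the same risk under all measures, namely its larger value. By concavity, $\rho$ is die-proof.*

## 6 Randomization over Infinitely Many Strategies

A wheel of fortune can succeed where every die fails. Suppose that $V$ is maximally ambiguous, and give DKW's rainbow urn a continuum of colors by setting $L(\omega,u)=\mathbf 1_{\{V(\omega)=u\}}$. Every component has risk $1$, whereas $L$ has risk $0$. Under maximal ambiguity, therefore, no monetary risk measure is wheel-proof, not even the essential supremum.

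To state the general result, call $\mathcal P$ *dominated* if all of its members are absolutely continuous with respect to one probability measure. Call it *well-ordered* if each nonempty subset has a member that is absolutely continuous with respect to every member of that subset.

**Theorem 3 (Arbitrary Lotteries).** *Let $\varrho$ be monetary and $\mathcal P$ rich. In the five cases of Theorem 2, the following conditions are sufficient for wheel-proofness.*

| Case | Condition |
|---|---|
| (i) | $\mathcal P$ is dominated |
| (ii) | $\mathcal S$ is closed under countable intersections and, if $m<\infty$, $\mathcal P$ is dominated |
| (iii) | $\mathcal P$ is dominated and well-ordered |
| (iv), (v) | the condition of Theorem 2 |

*They are also necessary if $\Omega$ is a Polish space with its Borel σ-algebra and $\mathcal P$ is analytic (for instance, Borel) in the weak topology.*

The proof is in Appendix C. It uses the topological assumption only to show that domination is necessary.

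## 7 A Remark about the Size of the Die

On a non-atomic space, Theorem 2 shows that two strategies suffice whenever finitely many do. Under richness alone, there is no universal bound on the number of strategies.

**Proposition 2.** *Let $P$ be atomless, let $\mathcal P$ consist of all probability measures $Q\le2P$, and let $\varrho=\mathrm{CVaR}_\alpha$. Some lottery over $n$ pure strategies helps if and only if $n>1/\alpha$.*

*Proof.* Let $n\le1/\alpha$, and fix $L_1,\dots,L_n$. Since $P$ is atomless, there are upper tail events $T_i$ with $P(T_i)=\alpha/2$ and $P(T_i\cap\{L_i>x\})=\min\{P(L_i>x),\alpha/2\}$ for all $x$. Enlarge their union to an event $T$ with $P(T)=1/2$, and put $Q=P(\cdot\mid T)$. For all $R\in\mathcal P$,

$$\min\{Q(L_i>x),\alpha\}\ge\min\{2P(L_i>x),\alpha\}\ge\min\{R(L_i>x),\alpha\}.$$

Thus $Q$ is a worst case for all $L_i$ at once, and by concavity no lottery helps.

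For $n=\lfloor1/\alpha\rfloor+1$ we have $n\alpha\le2$, so there are $n$ disjoint events of $P$-probability $\alpha/2$. Their indicators have risk $1$. The equally weighted lottery has risk at most $1/(n\alpha)<1$. For larger $n$, repeat strategies. ∎

At tail probability 5%, for example, a die with 20 faces is useless in every decision problem on this space, but a die with 21 faces is not.

## 8 Conclusion

On non-atomic spaces, the benefit of randomization requires neither total ignorance nor continuity. Two plausible measures suffice for every monetary risk measure that responds to more than the endpoints of a distribution. For the remaining ones, the null sets of the ambiguity set decide the matter.

Like DKW's theorem, our results assert that suitable decision problems exist. They do not say that a given feasible set benefits from randomization, and they presume that the decision maker commits to the outcome of the lottery. A classification for ambiguity sets that are not rich, such as those on finite state spaces, remains open.

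## A Proofs: Randomization-Receptive Risk Measures

**Proof of Lemma 1.** For finite atomless measures $\eta_1,\dots,\eta_k$ on a common space, the set of vectors $(\eta_1(A),\dots,\eta_k(A))$ is convex (Lyapunov 1940). In particular, every event can be halved simultaneously for all $\eta_i$. Repeated halving produces the binary digits of a measurable map $T$ into $[0,1)$ that sends each $\eta_i$ to a multiple of $\lambda$.

By the same theorem, the points

$$\Big(\tfrac12(P(A)+Q(A)),\ P(A)-Q(A)\Big),\qquad A\in\mathcal F,$$

form a convex set. It contains $(0,0)$ and $(1,0)$. By the Hahn decomposition, it also contains $(s,d)$ for some $s\in[d/2,1-d/2]$. The triangle spanned by these points has height $d/(2\max\{s,1-s\})\ge\kappa$ at the abscissa $1/2$. Hence some event $C$ attains $(1/2,\kappa)$, which means that $P(C)=Q(C^c)=(1+\kappa)/2$.

Now construct $T$ for the four measures $P(\cdot\cap C)$, $P(\cdot\cap C^c)$, $Q(\cdot\cap C)$ and $Q(\cdot\cap C^c)$. Then $U=T$ is uniform and independent of $C$ under $P$ and $Q$.

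On a non-atomic space, construct $T$ instead for the images of these four measures under $U_0$. The images are bounded by $\lambda$, so they are atomless. The first two sum to $\lambda$, so $T$ preserves $\lambda$. Thus $U=T(U_0)$ has the previous properties and is uniform under every $R\in\mathcal P$. ∎

**Proof of Proposition 1.** For (i), let $\mu$ and $\nu$ be the laws on $\{0,1\}$ with means $p=\min\{1/2,\alpha/(1+\kappa)\}$ and $(1+\kappa)p$. They satisfy (2), and $\varrho(\nu)-\varrho(\mu)=\kappa p/\alpha=g^\star$. Apply Theorem 1(i).

For (ii), take $\Omega=\{0,1\}\times[0,1]$, $Q=\delta_0\otimes\lambda$ and $P=((1-d)\delta_0+d\delta_1)\otimes\lambda$. Given $L,L'$, put

$$\gamma=\frac{P^L+(1-d)Q^{L'}}{2-d},\qquad\mu_P=P^{L\oplus L'},\qquad\mu_Q=Q^{L\oplus L'}.$$

Since $P\ge(1-d)Q$, we have $P^{L'}\ge(1-d)Q^{L'}$ and $P^L\ge(1-d)Q^L$. Together with $1+\kappa=2/(2-d)$ and $1-\kappa=2(1-d)/(2-d)$, this yields

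$$(1-\kappa)\mu_Q\le\gamma\le(1+\kappa)\mu_P.\tag{6}$$

Under the conclusion of Theorem 1(i), we have $\gamma=\nu$ and $\mu_P=\mu_Q=\mu$, so (6) becomes (2).

Now let $L,L'$ be $[0,1]$-valued. If one measure is a worst case for both, then the gain is nonpositive by concavity. Otherwise, we may assume that $P$ is worst for $L$ and $Q$ is worst for $L'$. Concavity then bounds the gain by $g-v$, where $g=\varrho(\gamma)\le1$ and $v=\max\{\varrho(\mu_P),\varrho(\mu_Q)\}$.

The measure $\gamma-(1-\kappa)\mu_Q$ is nonnegative and has mass $\kappa$. Hence (6) gives, for every Borel set $B$,

$$\min\{\gamma(B),\alpha\}\le(1+\kappa)\min\{\mu_P(B),\alpha\},\qquad\min\{\gamma(B),\alpha\}\le(1-\kappa)\min\{\mu_Q(B),\alpha\}+\kappa.$$

Taking $B=(x,\infty)$ and integrating over $x\in[0,1]$, we obtain $g\le(1+\kappa)v$ and $g\le(1-\kappa)v+\kappa/\alpha$. The first inequality gives $g-v\le\kappa/(1+\kappa)$. The sum of both gives $g-v\le\kappa/(2\alpha)$. ∎

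## B Proofs: Randomization-Proof Risk Measures

Write $a_R(L)$ and $b_R(L)$ for the lower and upper endpoints of the support of $R^L$. If $L$ is a lottery over $L_1,\dots,L_n$, then

$$a_R(L)=\min_ia_R(L_i),\qquad b_R(L)=\max_ib_R(L_i).\tag{7}$$

**Proof of Theorem 2.** We first treat the endpoint functionals and then case (v).

*Step 1: Sufficiency in cases (i)–(iv).* Let $L$ be a lottery over $L_1,\dots,L_n$, and fix a real number $t<\min_i\rho(L_i)$. Choose $P_i\in\mathcal P$ with $\varrho(P_i^{L_i})>t$. It suffices to show that $\rho(L)\ge t$.

In case (i), we have $b_{P_1}(L)\ge b_{P_1}(L_1)>t$.

In case (iv), the endpoints do not depend on the measure. Choose $i$ with the smallest lower endpoint. By (7) and the monotonicity of $\varphi$, we have $\rho(L)\ge\rho(L_i)>t$.

In cases (ii) and (iii), if $b_{P_i}(L_i)>t+m$ for some $i$, then $\varrho(P_i^L)>t$. Otherwise, (3) implies

$$a_{P_i}(L_i)>t-r\quad\text{and}\quad b_{P_i}(L_i)>t\qquad\forall i.$$

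In case (ii), the events $\{L_i>t\}$ belong to $\mathcal S$, and hence so does their intersection. Thus $\rho(L)\ge a_R(L)\ge t$ for some $R\in\mathcal P$. In case (iii), choose $j$ with $P_j\ll P_i$ for all $i$. Then $a_{P_j}(L_i)\ge a_{P_i}(L_i)>t-r$ for all $i$, and $b_{P_j}(L)>t$. Hence $\varrho(P_j^L)>t$.

*Step 2: Necessity in cases (ii)–(iv).* In each case we construct $L,L'$ of nonnegative risk with $\rho(L\oplus L')<0$.

In case (ii), take $A,A'\in\mathcal S$ with $A\cap A'\notin\mathcal S$, and put $L=-\mathbf 1_{A^c}$ and $L'=-\mathbf 1_{(A')^c}$. Both have risk $0$. Under every $R\in\mathcal P$, the coin toss has lower endpoint $-1$ and upper endpoint at most $0$. By (4), its risk is at most $-\min\{m,1\}$.

In case (iii), take incomparable $P,Q\in\mathcal P$. There are events $N,N'$ with $P(N)>0=Q(N)$ and $Q(N')>0=P(N')$. Removing their intersection makes them disjoint. Define the following strategies.

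| | on $N$ | on $N'$ | elsewhere |
|---|---|---|---|
| $L$ | $0$ | $-r-1$ | $-r$ |
| $L'$ | $-r-1$ | $0$ | $-r$ |

Evaluating $L$ under $P$ and $L'$ under $Q$ shows that both have risk at least $\varphi(-r,0)=0$. If $R(N\cup N')=0$, then the coin toss equals $-r$ almost surely. Otherwise, its endpoints are $-r-1$ and $0$. Its risk is therefore at most $-\min\{r,m,1\}<0$.

In case (iv), take $P,Q\in\mathcal P$ and $N\in\mathcal F$ with $P(N)>0=Q(N)$. With the numbers from Lemma 3, put

$$L=b\mathbf 1_N+a\mathbf 1_{N^c},\qquad L'=a'\mathbf 1_N.$$

Then $\rho(L)\ge\varrho(P^L)\ge\varphi(a,b)\ge0$ and $\rho(L')\ge\varrho(Q^{L'})=0$. The coin toss has endpoints $(a,0)$ if $R(N)=0$, and $(a',b)$ otherwise. By (5), its risk is at most $\max\{\varphi(a,0),\varphi(a',b)\}<0$.

*Step 3: Case (v).* If $\mathcal P=\{P\}$, then $P$ is atomless, so every $\mu\in\mathcal D$ is the law of a pure strategy. Randomization-proofness is then the same as mixture-quasiconcavity, and by induction it is the same as die-proofness.

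If $|\mathcal P|\ge2$, then richness provides two distinct atomless measures and a constant $\kappa>0$. By Lemma 2, there are $a<b$ such that the nondecreasing function

$$h(p)=\varrho((1-p)\delta_a+p\delta_b)$$

is not constant on $(0,1)$. Put $w(p)=\min\{p,1-p\}$. The open intervals $(p,p+\kappa w(p))$ with rational $p\in(0,1)$ cover $(0,1)$, so $h$ cannot be constant on all of them. Thus $h(p+\kappa w(p))>h(p)$ for some rational $p\in(0,1)$.

Let $\mu$ and $\nu$ be the laws on $\{a,b\}$ that give $b$ the masses $p$ and $p+\kappa w(p)$, respectively. They satisfy (2), and $\mu_\pm$ give $b$ the rational masses $p\pm w(p)$. By Theorem 1(ii), a finite lottery helps. If the space is non-atomic, then a fair coin toss helps by Theorem 1(i).

The final assertions follow because, on a non-atomic space, every counterexample above uses two strategies, with equal weights when $|\mathcal P|\ge2$. ∎

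## C Proofs: Randomization over Infinitely Many Strategies

Call an event *polar* if it is null under every $P\in\mathcal P$.

**Lemma 4.** *If $\mathcal S$ is closed under countable intersections, then $\mathcal S=\{A:\pi(A)=1\}$ for some probability measure $\pi$.*

*Proof.* Fix $P\in\mathcal P$. By the closure property, $P$ attains its minimum over $\mathcal S$ at some $A^\star$. We have $P(A^\star)>0$, since otherwise the complement of $A^\star$, and hence $\emptyset$, would belong to $\mathcal S$. Put $\pi=P(\cdot\mid A^\star)$.

If $A\in\mathcal S$, then $A\cap A^\star\in\mathcal S$, and minimality gives $\pi(A)=1$. Conversely, if $\pi(A)=1$, then $A\cup(A^\star)^c$ has $P$-probability one. Its intersection with $A^\star$ belongs to $\mathcal S$ and is contained in $A$, so $A\in\mathcal S$. ∎

**Lemma 5.** *Let $\Omega$ be Polish, and let $\mathcal P$ be analytic and not dominated. Then there is a Borel set $K\subseteq\Omega\times[0,1]$ whose sections $K_u\subseteq\Omega$ are non-polar and pairwise disjoint.*

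*Proof.* We first find uncountably many disjoint non-polar events. Suppose that every such family is countable. For each $P\in\mathcal P$, take a maximal disjoint family of non-polar $P$-null events, and let $S_P$ be the complement of its union. Then $P(S_P)=1$, and every $P$-null event in $S_P$ is polar.

Next, take a maximal disjoint family of non-polar events $E_n$, each contained in some $S_{P_n}$. The complement of their union is polar: if it had positive $P$-probability, its intersection with $S_P$ could be added to the family. An event that is null under all $P_n$ meets each $E_n$ in a polar set and is therefore polar. Hence a countable mixture of the $P_n$ dominates $\mathcal P$, a contradiction.

By inner regularity, there are uncountably many disjoint non-polar compact sets. Equip the nonempty compact subsets of $\Omega$ with the Hausdorff metric. The map $(P,H)\mapsto P(H)$ is upper semicontinuous. Thus $\{(P,H):P\in\mathcal P,\ P(H)>0\}$ is analytic, and so is its projection, the family of non-polar compact sets. Write this family as $f(Z)$, where $f$ is continuous and $Z$ is a complete separable metric space.

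Choose an uncountable $Z_0\subseteq Z$ whose distinct points have disjoint images. After deleting countably many points, $Z_0$ has no isolated points. Disjointness of compact sets is an open condition. Hence every open ball meeting $Z_0$ contains two arbitrarily small closed balls, centered in $Z_0$, such that $f(z)\cap f(z')=\emptyset$ for all $z$ in the first and $z'$ in the second.

Iterating inside these balls, with radii tending to zero, gives a continuous map $g:\{0,1\}^{\mathbb N}\to Z$ for which the sets $f(g(x))$ are pairwise disjoint. Compose $f\circ g$ with a Borel injection of $[0,1]$ into $\{0,1\}^{\mathbb N}$ to obtain $u\mapsto K_u$. Since $\{(\omega,H):\omega\in H\}$ is closed, $K=\{(\omega,u):\omega\in K_u\}$ is Borel. ∎

**Proof of Theorem 3.**

*Step 1: Sufficiency.* Fix a randomized strategy $L$ and a real number $t<\inf_u\rho(L_u)$. We show that $\rho(L)\ge t$.

A dominated family has a countable subfamily $\{P_n\}$ with the same common null sets (Halmos and Savage 1949). Under domination, therefore, the set

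$$J(s)=\{u:b_P(L_u)>s\text{ for some }P\in\mathcal P\}=\bigcup_n\{u:P_n(L_u>s)>0\}$$

is measurable. If $\lambda(J(s))>0$, then Fubini's theorem gives $b_{P_n}(L)>s$ for some $n$. This settles case (i), where $J(t)=[0,1]$.

It also settles cases (ii) and (iii) when $m<\infty$ and $\lambda(J(t+m))>0$. In the remaining situations, (3) shows that for almost every $u$ there is $P\in\mathcal P$ with

$$P(L_u>t-r)=1\quad\text{and}\quad P(L_u>t)>0.\tag{8}$$

In case (ii), take $\pi$ from Lemma 4. By (8), $\pi(L_u>t)=1$ for almost every $u$. By Fubini's theorem, the event $\{\omega:L(\omega,u)>t\text{ for almost every }u\}$ has $\pi$-probability one. It thus belongs to $\mathcal S$, and $\rho(L)\ge a_R(L)\ge t$ for some $R\in\mathcal P$.

In case (iii), let $\pi$ dominate $\mathcal P$. The map $P\mapsto\pi(\mathrm dP/\mathrm d\pi>0)$ identifies the equivalence classes of $\mathcal P$ with a well-ordered subset of $[0,1]$, which is countable. Choose representatives $R_n$, and let $J_n$ be the measurable set of $u$ for which (8) holds with $P=R_n$. These sets cover almost all of $[0,1]$. Among the indices with $\lambda(J_n)>0$, choose $j$ such that $R_j$ is least under $\ll$. Then $R_j(L_u>t-r)=1$ for almost every $u$, and $R_j(L_u>t)>0$ on $J_j$. Hence $a_{R_j}(L)\ge t-r$ and $b_{R_j}(L)>t$, which gives $\rho(L)\ge t$.

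In case (iv), fix $P\in\mathcal P$ and $\epsilon>0$, and put $a=a_P(L)$ and $b=b_P(L)$. By Fubini's theorem, $b_P(L_u)\le b$ for almost every $u$, and $a_P(L_u)<a+\epsilon$ on a set of positive measure. For $u$ with both properties, the equivalence of all measures yields

$$t<\rho(L_u)\le\varphi(a+\epsilon,b+\epsilon)=\rho(L)+\epsilon.$$

In case (v), let $\mathcal P=\{P\}$ and put $L^\epsilon=\epsilon\lceil L/\epsilon\rceil$. Almost surely, $L^\epsilon$ takes values in a finite set. For almost every $u$, the law of $L^\epsilon_u$ lies in the finite-dimensional simplex over this set, and by monotonicity it lies in the convex set $\{\varrho>t\}$. The mean of a bounded random vector with values in a convex subset of $\mathbb R^k$ belongs to that subset (Ferguson 1967, §2.7). Hence $\rho(L^\epsilon)>t$, and so $\rho(L)>t-\epsilon$. In both (iv) and (v), let $\epsilon\downarrow0$.

*Step 2: Necessity.* Wheel-proofness implies die-proofness. Theorem 2 thus settles cases (iv) and (v), and in case (iii) it shows that any two measures are comparable.

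Wherever domination is required, there are $a<b$ with $\varphi(a,b)>a$. If $\mathcal P$ is not dominated, take $K$ from Lemma 5 and put $L=a+(b-a)\mathbf 1_K$. Every component has risk at least $\varphi(a,b)$. Each $\omega$ belongs to at most one section $K_u$, so $(R\otimes\lambda)(K)=0$ for all $R\in\mathcal P$. Hence $\rho(L)=a$, and $L$ helps.

In case (ii), suppose that $A_n\in\mathcal S$ for all $n$ but $\bigcap_nA_n\notin\mathcal S$. Select $-\mathbf 1_{A_n^c}$ with probability $2^{-n}$. All components have risk $0$, whereas the lottery has risk at most $\varphi(-1,0)<0$.

In case (iii), suppose that $\mathcal P$ is not well-ordered. Then there are $P_n\in\mathcal P$ and events $N_n$ with $P_{n+1}\ll P_n$ and $P_n(N_n)>0=P_{n+1}(N_n)$. Let $L_n$ equal $-r-1$ on $N_1\cup\dots\cup N_{n-1}$, equal $0$ on the rest of $N_n$, and equal $-r$ elsewhere. The earlier events are $P_n$-null, so $\rho(L_n)\ge\varphi(-r,0)=0$.

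Select $L_n$ with probability $2^{-n}$. If $R(\bigcup_nN_n)=0$, then the lottery equals $-r$ almost surely. Otherwise, its lower endpoint is $-r-1$ and its upper endpoint is at most $0$. By (4), its risk is at most $-\min\{r,m,1\}<0$, so it helps. ∎
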